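# Zero-sum repeated games: a two-state counterexample to the existence of the asymptotic value, and sharp bounds on the oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziliotto (2016a) disproved Mertens' conjectures with a seven-state repeated game with public signals and observed actions. We show that two states are enough. Our example has two signals, three actions for one player and two for the other, and neither its discounted values nor its $n$-stage values converge. For payoffs in $[0,1]$, we also determine the supremum of the oscillation of the values for every number of states: it is $1/2$ for two states and $1$ for three or more. A state-blind counterexample requires exactly three states, and a counterexample played in turn requires exactly four. In both classes the supremum of the oscillation jumps from $0$ to $1$ at that size.

## Notations

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^*=\{1,2,\dots\}$. For a finite set $E$, $\Delta(E)$ is the set of probabilities on $E$. A point is identified with its Dirac measure, so $(1-x)\cdot a+x\cdot b$ gives weight $x$ to $b$. The value in mixed strategies of a matrix game is denoted by $\operatorname{val}$.

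## Introduction

In a two-person zero-sum repeated game [Mertens, Sorin and Zamir (2015)], a state moves in a finite set under the influence of both players' actions, and the players learn about the play through signals. Let $v_\lambda$ be the value of the $\lambda$-discounted game and $v_n$ that of the $n$-stage game. Mertens (1987) made two conjectures about their behavior.

**Conjecture 1.** The families $(v_\lambda)$ and $(v_n)$ have a common limit as $\lambda\to0$ and $n\to\infty$.

**Conjecture 2.** If Player 1 knows everything that Player 2 knows, then both families converge to the largest amount that she can guarantee in all long games.

Conjecture 1 holds when states and actions are observed [Bewley and Kohlberg (1976)], and when there is only one player [Rosenberg, Solan and Vieille (2002)]. In games with *symmetric information*, where actions are observed and signals are public, it has been proved under commutativity, ergodicity or Doeblin assumptions [Venel (2015), Chatterjee et al. (2025, 2026)]. The first two of these results concern state-blind games.

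Ziliotto (2016a) refuted both conjectures with a seven-state game with symmetric information, played in turn. Its payoffs lie in $[0,1]$, and $(v_\lambda)$ accumulates at both $1/2$ and $5/9$. He obtained the divergence of $(v_n)$ in a game with more states. He also gave a state-blind example with seven states, and a five-state example in which only one player observes the state. Renault and Ziliotto (2020) constructed six-state games with symmetric information whose discounted values oscillate between $\varepsilon$ and $1-\varepsilon$.

Our main result (Theorem 2.3) is that both conjectures already fail with **two states**, for $(v_\lambda)$ and for $(v_n)$. This is optimal, since with one state the values are constant.

We then determine how large the failure can be. The *oscillation* of a family of values is its upper limit minus its lower limit. The following table gives the supremum of the oscillation over all initial beliefs and all games of a class with at most $d$ states and payoffs in $[0,1]$. It is the same for $(v_\lambda)$ and $(v_n)$.

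| Class | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Symmetric information | $0$ | $1/2$ | $1$ | $1$ |
| State-blind | $0$ | $0$ | $1$ | $1$ |
| Played in turn | $0$ | $0$ | $0$ | $1$ |

With three states, an oscillation close to $1$ also occurs with two actions per player, two signals and observed payoffs. It occurs as well when one player observes the state and the other is blind.

Several ingredients come from earlier work. The device that we call a counter, in which a long run of favorable signals makes a dangerous state unlikely, is due to Ziliotto (2016a). Renault and Ziliotto (2020) use it with adjustable parameters. Opposing a counter to a player who randomizes with small probability is done in Ziliotto (2016a), Section 4.2, following Vigeral (2013). Sorin and Vigeral (2015) study such couplings in general.

Those constructions use two absorbing states, and separate states for the phases that favor each player. We replace the absorbing states by *beliefs* that one player is able to maintain, and we let both phases take place on the same two states. We also estimate cumulative payoffs instead of solving the discounted game, which handles $(v_\lambda)$ and $(v_n)$ together.

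Section 1 sets up the model. Section 2 contains the two-state example, and Section 3 shows that its oscillation cannot be improved. Section 4 establishes the other entries of the table.

## 1. Repeated games with symmetric information

### 1.1. The model

A game $\Gamma$ consists of finite sets $K$ (states), $I$ and $J$ (actions) and $S$ (signals), a transition $q:K\times I\times J\to\Delta(K\times S)$, and a payoff $g:K\times I\times J\to[0,1]$.

The first state $k_1$ has a commonly known law $p$. At stage $t$, the players simultaneously choose $i_t$ and $j_t$, and Player 1 receives $g_t:=g(k_t,i_t,j_t)$ from Player 2. The next state and a signal are then drawn from $q(k_t,i_t,j_t)$. Only the actions and the signal are announced.

The games with payoffs
$$\mathbb E\sum_{t\ge1}\lambda(1-\lambda)^{t-1}g_t\qquad\text{and}\qquad \mathbb E\,\frac1n\sum_{t=1}^ng_t$$
have values $v_\lambda(p)$ and $v_n(p)$ in behavior strategies. The *asymptotic value exists at $p$* if these converge to the same limit.

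For fixed strategies, both payoffs are affine in $p$ and lie in $[0,1]$. Hence $v_\lambda$ and $v_n$ are $1$-Lipschitz for the distance $\frac12\|p-p'\|_1$.

### 1.2. Beliefs

The *belief* is the conditional law of the current state given the public history. A set $P\subset\Delta(K)$ is *stable* if every belief that can follow a belief of $P$ belongs to $P$. For a bounded function $f$ on a stable set, put
$$\Psi(f)(p):=\operatorname{val}_{i,j}\Big[\sum_kp(k)g(k,i,j)+\mathbb E\big(f(p')\mid p,i,j\big)\Big],$$
where $p'$ is the next belief. The operator $\Psi$ is monotone and commutes with the addition of constants. The Shapley equations [Mertens, Sorin and Zamir (2015), Chapter IV] state that $nv_n=\Psi^n(0)$, and that $v_\lambda/\lambda$ is the fixed point of the contraction $f\mapsto\Psi((1-\lambda)f)$.

**Definition 1.1.** The game is *state-blind* if $S$ is a singleton. It is *played in turn from $p$* if $K$ is a disjoint union $K_1\cup K_2$ such that:

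- in a state of $K_1$ (resp. $K_2$), the payoff and the transition depend only on the action of Player 1 (resp. 2);
- every belief reachable from $p$, including $p$, is supported by $K_1$ or by $K_2$.

The second condition says that the players always know whose turn it is.

### 1.3. Asymptotic tools

The convergence results of Section 4 use three known theorems. The examples use none of them.

**(A)** [Bewley and Kohlberg (1976).] In a stochastic game with finitely many states and actions, all observed, $(v_\lambda)$ and $(v_n)$ converge to the same limit.

**(B)** [Rosenberg, Solan and Vieille (2002).] In the model above, if one player has a single action, then $(v_\lambda(p))$ converges for every $p$.

**(C)** [Ziliotto (2016b), Theorem 1.2 and Remark 1.1, applied to $\Psi$.] If $(v_\lambda)$ converges uniformly on a stable set, then $(v_n)$ converges uniformly on that set to the same limit.

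For $s,n\in\mathbb N^*$, set
$$B_s(n):=(s+n/s)^2 .$$

**Lemma 1.2.** Let $\alpha,\beta\ge0$, and let $(u_t)$ be a sequence in $[0,1]$ such that $\sum_{t\le n}u_t\le\alpha B_s(n)+\beta n$ for all $n$. Then its average over the first $s^2$ stages and its discounted average for $\lambda=s^{-2}$ are both at most $5\alpha+\beta$.

*Proof.* The first claim follows from $B_s(s^2)=4s^2$. The discounted average equals $\sum_n\lambda^2(1-\lambda)^{n-1}\sum_{t\le n}u_t$. Summing the weights $\lambda^2(1-\lambda)^{n-1}$ against $1$, $n$ and $n^2$ gives $\lambda$, $1$ and $(2-\lambda)/\lambda$. The discounted average is therefore at most $\alpha(1+2+2)+\beta$. ∎

All our examples start from a known state called $a$. We write $w_n$ for either of the two numbers $v_n(a)$ and $v_\lambda(a)$ with $\lambda=1/n$. **An inequality on $w_n$ is asserted for both.**

## 2. A two-state game where neither $(v_\lambda)$ nor $(v_n)$ converges

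### 2.1. Description of the example

Fix an integer $r\ge2$, and let
$$\theta:=r^{-2},\qquad \rho:=r^{-4},\qquad \pi:=(1-\theta)\cdot a+\theta\cdot b .$$
The game $\Gamma(r)$ has $K=\{a,b\}$, $I=\{C,Q,W\}$, $J=\{L,R\}$ and $S=\{D,D'\}$. Each cell below gives the payoff, followed by the transition. A pair $(\nu,D)$ means that the next state has law $\nu$ and that the signal is $D$.

**State $a$**

| | $L$ | $R$ |
|---|---|---|
| $C$ | $0$; $\ \rho\cdot(a,D)+(1-\rho)\cdot(\pi,D')$ | $0$; $\ (\frac12\cdot a+\frac12\cdot b,\,D)$ |
| $Q$ | $\frac12$; $\ (a,D)$ | $0$; $\ (\pi,D)$ |
| $W$ | $0$; $\ (a,D)$ | $1$; $\ (a,D)$ |

**State $b$**

| | $L$ | $R$ |
|---|---|---|
| $C$ | $0$; $\ \rho\cdot\big((1-\rho)\cdot a+\rho\cdot b,\,D\big)+(1-\rho)\cdot(\pi,D')$ | $0$; $\ (b,D')$ |
| $Q$ | $0$; $\ (b,D')$ | $0$; $\ (b,D')$ |
| $W$ | $1$; $\ (b,D)$ | $0$; $\ (b,D)$ |

Neither state is absorbing, but two beliefs behave like absorbing states. If the state is known to be $b$, Player 2 holds the payoff at $0$ by playing $R$ forever. If the belief is uniform, Player 1 secures $1/2$ by playing $W$ forever.

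When $b$ is unlikely, $W$ earns almost nothing against $L$, so Player 1 must rely on $Q$. Playing $Q$ in state $b$ reveals that state, and she first has to make $b$ very unlikely by playing $C$ for a long time. Player 2 can undo this work by answering $Q$ with $R$, at the risk of meeting $C$ and producing the uniform belief. The positive probabilities of $b$ available to Player 1 are $\theta,\theta\rho,\theta\rho^2,\dots$. The outcome depends on whether one of them suits the length of the game.

### 2.2. Counters

A *counter of order $r$* has a hidden *position* in $\{a,b\}$ and a public *level* in $\mathbb N\cup\{\infty\}$. It starts in position $a$, at level $\infty$. There are three operations, each using fresh randomness.

- *Reset.* The position is drawn from $\pi$ and the level becomes $0$.
- *Trial.* A public coin is tossed, with success probability $\rho$. A failure causes a reset. After a success, the level increases by one (with $\infty+1=\infty$), position $a$ is kept, and position $b$ turns into $a$ with probability $1-\rho$.
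- *Test.* In position $a$, the level becomes $\infty$. In position $b$, the counter *breaks* and is never operated again.

The counter is operated *without looking* if the choice of operations depends only on past operations, on the outcomes of past trials and tests, and on independent randomization. In that case, an induction on the operations shows that, conditionally on all these data, an unbroken counter at level $\ell$ satisfies
$$\mathbb P(\text{the position is } b)=\theta\rho^{\ell}\le\theta,\tag{2.1}$$
with $\rho^\infty=0$.

**Lemma 2.1.** Let $m\in\mathbb N^*$.

(i) After a reset, make trials until level $m$ is reached, and let $T$ be their number. Then $\mathbb E(T+1)\le2r^{4m}$, and the final position is $b$ with probability $r^{-4m-2}$.

(ii) If the counter is operated without looking and at most $n$ trials are made, then the expected number of tests made at a finite level is at most $r^{4m+2}+nr^{-4m-4}$.

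*Proof.* (i) The mean waiting time $e_m$ for $m$ consecutive successes satisfies $e_0=0$ and $e_{m+1}=(e_m+1)/\rho$. Thus $e_m+1=\sum_{\ell=0}^m\rho^{-\ell}\le2\rho^{-m}$. The second claim is (2.1).

(ii) By (2.1), a test at a level $\ell\le m$ breaks the counter with conditional probability at least $r^{-4m-2}$. There is at most one break, so the expected number of such tests is at most $r^{4m+2}$.

A test at a finite level $\ell>m$ requires that the first $m+1$ trials after the latest reset were successes. After a test, only a reset can make the level finite again. Distinct tests of this kind therefore correspond to distinct runs of successes. In an i.i.d. sequence of coins, the expected number of indices $u\le n$ at which a run of $m+1$ successes starts is $n\rho^{m+1}=nr^{-4m-4}$. ∎

### 2.3. An auxiliary game

The game $G(r)$ is played with one counter of order $r$. Its states are the positions $a,b$ and two absorbing states $0^*,1^*$. A stage is *live* if the state is $a$ or $b$. At a live stage the actions have the following effects, and a break leads to $0^*$.

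| | $L$ | $R$ |
|---|---|---|
| $C$ | trial | move to $1^*$ |
| $Q$ | test | test, then reset if unbroken |
| $W$ | none | none |

The stage payoff $\hat g_t$ is $1$ in state $1^*$, and when $(Q,L)$ is played in state $a$. It is $0$ otherwise. The players observe the actions and the outcomes of trials and tests.

**Proposition 2.2.** Let $m\in\mathbb N^*$.

(i) Let $s=r^{4m+1}$. Let $\sigma_m$ play $C$ at levels below $m$, and $\frac1s\cdot C+(1-\frac1s)\cdot Q$ at all other levels. Against any strategy of Player 2, even one that observes the states,
$$\mathbb E\sum_{t\le n}(1-\hat g_t)\le\frac2r\,B_s(n)\qquad\text{for all }n.$$

(ii) Let $s=r^{4m+3}$. Let $\tau_m$ play $L$ at finite levels, and $(1-\frac1s)\cdot L+\frac1s\cdot R$ at level $\infty$. Against any strategy of Player 1,
$$\mathbb E\sum_{t\le n}\hat g_t\le\frac4r\,B_s(n)\qquad\text{for all }n.$$

*Proof of (i).* An *interruption* is a live stage at a level at least $m$ where the action pair is not $(Q,L)$. Let $N$ be the number of interruptions among the first $n$ stages.

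The expected number of these at which $C$ is played is at most $n/s$. At any live stage where $R$ is played, the game moves to $1^*$ with conditional probability at least $1/s$. This happens at most once, so the expected number of live stages with action $R$ is at most $s$. Hence
$$\mathbb EN\le s+n/s .$$

An interruption that resets the counter starts a *climb*, which consists of the following live stages until level $m$ is reached. Each stage of a climb is a trial, unless Player 2 ends the climb by playing $R$, which leads to $1^*$. Draw in advance the reset and the trials that would take place if he never did so. Lemma 2.1(i) gives two bounds, conditionally on the past and whatever Player 2 observes:

- the interruption and its climb together last at most $2r^{4m}=2s/r$ stages in expectation;
- the climb reaches level $m$ in position $b$ with probability at most $r^{-4m-2}=1/(rs)$.

Call a climb of the latter kind *bad*. Only a reset can change position $a$ into $b$. Consequently, $Q$ can be played in state $b$, and $0^*$ can be reached, only after a bad climb. Every live stage at a level below $m$ belongs to a climb. So a stage with payoff $0$ is an interruption, belongs to a climb, or comes after a bad climb. Therefore
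$$\mathbb E\sum_{t\le n}(1-\hat g_t)\le\mathbb EN\,\Big(\frac{2s}r+\frac n{rs}\Big)\le\frac2r\,B_s(n).$$

*Proof of (ii).* Now let $N$ be the number of tests made at a finite level during the first $n$ stages. Lemma 2.1(ii) gives $\mathbb EN\le(s+n/s)/r$. Since $s\ge r$,
$$1+\mathbb EN\le\frac2r\,(s+n/s).\tag{2.2}$$

A *visit* is a maximal interval of live stages at level $\infty$. Every visit except the first follows a test at a finite level, so at most $1+N$ visits begin by stage $n$. Let $N_Q$ and $N_C$ count the stages $t\le n$ that belong to a visit and at which Player 1 plays $Q$ and $C$, respectively.

Action $Q$ ends the visit with conditional probability $1/s$. Action $C$ ends it with conditional probability at least $1-\rho\ge1/2$. It follows that
$$\mathbb EN_Q\le s\,(1+\mathbb EN),\qquad \mathbb EN_C\le2\,(1+\mathbb EN).$$

At most $N+N_Q$ live stages $t\le n$ have payoff $1$. Player 2 uses $R$ at live stages only during visits, so the probability of a move to $1^*$ during the first $n$ stages is $\mathbb EN_C/s$. Hence
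$$\mathbb E\sum_{t\le n}\hat g_t\le(1+\mathbb EN)\Big(1+s+\frac{2n}s\Big)\le2\,(1+\mathbb EN)(s+n/s),$$
and (2.2) completes the proof. ∎

### 2.4. Proof of the main theorem

**Theorem 2.3.** In the two-state game $\Gamma(r)$, for every $m\in\mathbb N^*$,
$$w_n\ge\frac12-\frac6r\quad\text{if }n=r^{8m+2},\qquad\qquad w_n\le\frac{21}r\quad\text{if }n=r^{8m+6}.$$
Thus $(v_\lambda(a))$ and $(v_n(a))$ both have oscillation at least $1/2-27/r$. For $r\ge55$, neither converges.

*Proof.* Let $\zeta\le\infty$ be the first stage at which $(C,R)$ is played, or $Q$ is played in state $b$. The players recognize this stage as soon as it ends.

Up to stage $\zeta$, the states of $\Gamma(r)$ follow the rules of $G(r)$, and the signals of earlier stages convey exactly the outcomes of the trials and tests. A pair of strategies in $\Gamma(r)$ therefore induces a pair in $G(r)$, and the two plays can be coupled so that states and actions agree for all $t\le\zeta$. For $t>\zeta$, we have $\hat g_t=1$ if $(C,R)$ was played at stage $\zeta$, and $\hat g_t=0$ otherwise.

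*Lower bound.* Player 1 follows $\sigma_m$ up to stage $\zeta$ and plays $W$ afterwards. For $t\le\zeta$ she does not play $W$, so $g_t=\hat g_t/2$.

Suppose that $(C,R)$ is played at stage $\zeta$ in state $a$. The next state is then uniform. It never changes, and no signal depends on it. Every later stage thus has conditional expected payoff $1/2$.

By (2.1), the probability that $(C,R)$ is played at stage $\zeta$ in state $b$ is at most $\theta$. Hence, for every $t$,
$$\mathbb Eg_t\ge\tfrac12(\mathbb E\hat g_t-\theta).$$
Proposition 2.2(i) and Lemma 1.2 give $w_n\ge\frac12(1-10/r-\theta)\ge\frac12-\frac6r$ for $n=r^{8m+2}$.

*Upper bound.* Let $s=r^{4m+3}$. Player 2 follows $\tau_m$ up to stage $\zeta$ and plays $R$ afterwards. If $Q$ is played at stage $\zeta$, then the state remains $b$ and all later payoffs are $0$. So $g_t\le\hat g_t$ for all $t>\zeta$.

For $t\le\zeta$, the tables give
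$$g_t\le\hat g_t+\mathbf 1_{\{k_t=b\}}+\mathbf 1_{\{j_t=R\}}.$$
By (2.1) and the definition of $\tau_m$, we obtain $\mathbb Eg_t\le\mathbb E\hat g_t+\theta+1/s$ for every $t$. Proposition 2.2(ii) and Lemma 1.2 give $w_n\le20/r+\theta+1/s\le21/r$ for $n=s^2$. ∎

The two players have the same information, so $\Gamma(55)$ contradicts Conjecture 2 as well as Conjecture 1.

## 3. The largest oscillation with two states

### 3.1. Best and worst beliefs

The following lemma holds for any number of states. Its $n$-stage part is a case of Gaubert and Vigeral (2012), Corollary 23, which builds on Kohlberg and Neyman (1981). We give a short proof that covers both evaluations.

**Lemma 3.1.** There exist $v^+\in[0,1]$ and $p^+\in\Delta(K)$ such that $\max v_\lambda$, $\max v_n$, $v_\lambda(p^+)$ and $v_n(p^+)$ all converge to $v^+$. The same holds with minima, for some $v^-$ and $p^-$.

*Proof.* Let $v_\lambda$ attain its maximum $M_\lambda$ at $p_\lambda$, and put $h_\lambda:=(v_\lambda-M_\lambda)/\lambda\le0$. The Shapley equation becomes
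$$\Psi((1-\lambda)h_\lambda)=h_\lambda+M_\lambda.\tag{3.1}$$

Let $\lambda\le\mu\le1$ and $f:=h_\lambda+M_\lambda/\mu$. Since $(1-\mu)h_\lambda\ge(1-\lambda)h_\lambda$, equation (3.1) gives $\Psi((1-\mu)f)\ge f$. Iterating this monotone contraction yields $v_\mu/\mu\ge f$. In particular,
$$v_\mu(p_\lambda)\ge M_\lambda .$$
So $M_\lambda$ is nondecreasing in $\lambda$, and has a limit $v^+$ as $\lambda\to0$. Let $p^+$ be an accumulation point of $(p_\lambda)$ as $\lambda\to0$. Then $v^+\le v_\mu(p^+)\le M_\mu$ for all $\mu$, which proves the discounted claims.

By (3.1) and monotonicity, $\Psi(h_\lambda)\le h_\lambda+M_\lambda$. Thus $nv_n\le nM_\lambda+\|h_\lambda\|_\infty$ for all $n$ and $\lambda$, and so $\limsup_n\max v_n\le v^+$.

In the discounted game, Player 2 can play an optimal strategy of the $n$-stage game, and then an optimal discounted strategy from the belief reached. Payoffs being nonnegative,
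$$M_\lambda\le\lambda n\,v_n(p_\lambda)+(1-\lambda)^nM_\lambda .$$
Move the last term to the left, divide by $\lambda n$, and let $\lambda\to0$ along a sequence with $p_\lambda\to p^+$. This gives $v_n(p^+)\ge v^+$ for every $n$, which proves the $n$-stage claims.

For the minima, exchange the players and replace $g$ by $1-g$. ∎

### 3.2. The bound

**Theorem 3.2.** In a two-state game with symmetric information and payoffs in $[0,1]$, the oscillations of $(v_\lambda(p))$ and $(v_n(p))$ are at most $1/2$ for every $p$. This constant is optimal for both families.

*Proof.* Identify $\Delta(K)$ with $[0,1]$, so that the value functions are $1$-Lipschitz. Let $\alpha$ and $\beta$ be the lower and upper limits of either family at $p$. Lemma 3.1 gives $v^-\le\alpha\le\beta\le v^+$, and
$$|p-p^-|\ge\beta-v^-,\qquad |p-p^+|\ge v^+-\alpha,\qquad |p^+-p^-|\ge v^+-v^- .$$
The three points $p,p^-,p^+$ of $[0,1]$ are therefore at mutual distances at least $\beta-\alpha$. This forces $\beta-\alpha\le1/2$. Optimality follows from Theorem 2.3 by letting $r\to\infty$. ∎

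## 4. Other classes of repeated games

### 4.1. Two actions and observed payoffs

Define $\Gamma'(r)$ by making the following changes to $\Gamma(r)$:

- remove the action $W$;
- add an absorbing state $1^*$, with payoff $1$ and signal $D$;
- let $(C,R)$ lead from $a$ to $1^*$, with signal $D$;
- raise the payoff of $(Q,L)$ in state $a$ to $1$.

This game has three states, two actions per player and two signals. Starting from $a$, the players can deduce each payoff from the actions and signals.

**Theorem 4.1.** In $\Gamma'(r)$, for every $m\in\mathbb N^*$, we have $w_n\ge1-11/r$ if $n=r^{8m+2}$, and $w_n\le20/r$ if $n=r^{8m+6}$.

*Proof.* Use the coupling from the proof of Theorem 2.3. If Player 1 follows $\sigma_m$ up to stage $\zeta$, then $g_t\ge\hat g_t$ unless $(C,R)$ is played at stage $\zeta$ in state $b$. Hence $\mathbb Eg_t\ge\mathbb E\hat g_t-\theta$. If Player 2 follows $\tau_m$ up to stage $\zeta$ and then plays $R$, then $g_t\le\hat g_t$ for all $t$. Proposition 2.2 and Lemma 1.2 give both bounds. ∎

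### 4.2. State-blind games and games with one informed player

We first show that signals are indispensable in Theorem 2.3. The proof approximates the game by a finite stochastic game, as Chatterjee et al. (2025) do for ergodic state-blind games. A two-state game need not be ergodic.

**Proposition 4.2.** In a state-blind game with two states, the asymptotic value exists at every belief.

*Proof.* Identify beliefs with points of $[0,1]$. Each action pair acts on them by an affine self-map of $[0,1]$. Such a map is $x\mapsto x$, or $x\mapsto1-x$, or a strict contraction. Let $c\in[0,1)$ bound the ratios of the finitely many strict contractions.

Fix $N\in\mathbb N^*$. Consider the stochastic game on $\{0,1/N,\dots,1\}$ in which the initial belief and each updated belief are rounded to a nearest grid point, and payoffs are computed at the rounded belief. Its transitions are deterministic, so in both games strategies are functions of past actions.

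Along any sequence of actions, the true and rounded beliefs differ by at most $\eta:=1/(2N(1-c))$. Indeed, this holds initially. The two isometries preserve the grid and the error. Any other map turns an error of at most $\eta$ into an error of at most $c\eta+1/(2N)=\eta$.

The values of the two games thus differ by at most $\eta$, for all $\lambda$ and $n$. By (A), all accumulation points of $(v_\lambda(p))$ and $(v_n(p))$ lie in a single interval of length $2\eta$. Let $N\to\infty$. ∎

We now define a state-blind game $\Gamma^{\mathrm b}(r)$ with states $a,b,0^*$, the last one absorbing. As in Ziliotto (2016a), Section 4.1, the public coin is produced by the players' actions. The action sets are
$$I=\{C_1,\dots,C_{r^4},Q,W\},\qquad J=\{L_1,\dots,L_{r^4},R\}.$$

| Actions | Transition from $a$ | Transition from $b$ |
|---|---|---|
| $(C_u,L_u)$ | $a$ | $(1-\rho)\cdot a+\rho\cdot b$ |
| $(C_u,L_{u'})$, $u\ne u'$ | $\pi$ | $\pi$ |
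| $(C_u,R)$ | $b$ | $b$ |
| $(Q,L_u)$ | $a$ | $0^*$ |
| $(Q,R)$ | $\pi$ | $0^*$ |
| $(W,j)$, any $j$ | $a$ | $b$ |

The payoff is $1$ when some $(Q,L_u)$ is played in state $a$, and when $W$ is played in state $b$. It is $0$ otherwise.

**Theorem 4.3.** In $\Gamma^{\mathrm b}(r)$, for every $m\in\mathbb N^*$, we have $w_n\ge1-10/r$ if $n=r^{8m+2}$, and $w_n\le21/r$ if $n=r^{8m+6}$. The same bounds hold if Player 2 observes the states while Player 1 remains blind.

*Proof.* Suppose that one player chooses the index of $C_u$ or $L_u$ uniformly whenever such an action is used. If both players use indexed actions at a stage, the indices agree with probability $\rho$, conditionally on the past, the state and the opponent's action. This is a trial. Moreover, the uniform index can be generated from the opponent's action, the outcome of the trial if there is one, and independent randomness.

Any strategy of the opponent therefore induces a strategy in $G(r)$, which uses the states only if the original strategy does. As before, the plays can be coupled up to the first stage $\zeta$ at which some $(C_u,R)$ is played, or $Q$ is played in state $b$. A break is not observed here, but the players can compute the level from the actions as if none had occurred. Their behavior after a break does not affect the payoffs.

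Let Player 1 follow $\sigma_m$ with uniform indices until some $(C_u,R)$ has been played, and play $W$ afterwards. If this happens at stage $\zeta$, the state is $b$ from then on and every later payoff is $1$. Thus $g_t=\hat g_t$ for all $t$. Proposition 2.2(i) and Lemma 1.2 give the lower bound, even if Player 2 observes the states.

Let Player 2 follow $\tau_m$ with uniform indices, which does not require him to observe the states. Then $g_t\le\hat g_t+\mathbf 1_{\{t\le\zeta,\ k_t=b\}}$, so $\mathbb Eg_t\le\mathbb E\hat g_t+\theta$ by (2.1). Proposition 2.2(ii) and Lemma 1.2 give the upper bound. ∎

### 4.3. Games played in turn

The preceding examples use simultaneous moves. With so few states, this cannot be avoided.

**Proposition 4.4.** If a game with at most three states is played in turn from $p$, then the asymptotic value exists at $p$.

*Proof.* Exchanging the players if necessary, assume that $|K_2|\le1$. Let $P$ be the stable set of beliefs reachable from $p$. For $j\in J$, let $v^j_\lambda$ be the discounted value when Player 2 is restricted to the single action $j$. Clearly $v_\lambda\le v_\lambda^j$.

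At most one belief of $P$ is supported by $K_2$. Given $\lambda$, choose an action $j$ that attains the minimum in the Shapley equation at that belief, or any $j$ if there is no such belief. Player 2's action is irrelevant at the other beliefs of $P$. Hence $v_\lambda$ solves on $P$ the Shapley equation of the game restricted to $j$. By uniqueness of the bounded solution, we conclude that
$$v_\lambda=\min_{j\in J}v^j_\lambda\quad\text{on }P .$$

Each $(v_\lambda^j)$ converges pointwise by (B), and uniformly by the Lipschitz property. So $(v_\lambda)$ converges uniformly on $P$, and (C) completes the proof. ∎

The game $\Gamma^{\mathrm t}(r)$ has four states, with $K_1=\{a,b\}$ and $K_2=\{a',b'\}$. The states $a,b$ are the positions of a counter of order $r$, which belongs to Player 1. The states $a',b'$ are the positions of a counter of order $r^2$, which belongs to Player 2. Its reset law is $\pi':=(1-r^{-4})\cdot a'+r^{-4}\cdot b'$.

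Each player has the actions $C,Q,W$. When the player in control chooses $C$, a trial of that player's counter is made, with signal $D$ for a success and $D'$ for a failure. The other transitions are as follows.

| | $a$ | $b$ | $a'$ | $b'$ |
|---|---|---|---|---|
| $Q$ | $(\pi',D)$ | $(b',D')$ | $(\pi,D)$ | $(b,D')$ |
| $W$ | $(b',D)$ | $(b,D')$ | $(b,D)$ | $(b',D')$ |

In $K_1$ the payoff is $0$, except that $W$ in state $b$ pays $1$. In $K_2$ the payoff is $1$, except that $W$ in state $b'$ pays $0$. The game is played in turn from $a$, and the players can deduce the payoffs from what they observe.

**Theorem 4.5.** In $\Gamma^{\mathrm t}(r)$, for every $m\in\mathbb N^*$, we have $w_n\ge1-21/r^2$ if $n=r^{16m+10}$, and $w_n\le21/r^2$ if $n=r^{16m+4}$.

*Proof.* Action $Q$ tests the counter of the player in control. If that counter does not break, the opponent's counter is reset and the opponent's turn begins. Let $\zeta$ be the first stage at which a counter breaks or the player in control plays $W$. The players recognize this stage when it ends, and until then both counters are operated without looking. We count turns and tests only up to stage $\zeta$.

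*Lower bound.* Let $s=r^{8m+5}$. Up to stage $\zeta$, Player 1 plays $C$ at levels below $2m+1$ and $Q$ at the other levels. Afterwards she plays $W$.

If at stage $\zeta$ Player 2 breaks his counter or plays $W$ in $a'$, then the payoff is $1$ from that stage on. So a stage with payoff $0$ belongs to one of her turns, or follows a break of her counter, or requires that he plays $W$ in $b'$ at stage $\zeta$. By (2.1), this last event has probability at most $r^{-4}$.

Her first turn lasts one stage and carries no risk. Each later turn follows a test that he makes at a finite level. By Lemma 2.1(ii) for order $r^2$, the expected number of her turns that begin by stage $n$ is at most
$$1+r^{8m+4}+nr^{-8m-8}\le\frac2r\,(s+n/s).$$
By Lemma 2.1(i), conditionally on the past, the expected length of a turn plus $n$ times its probability of ending in a break is at most
$$2r^{8m+4}+nr^{-8m-6}\le\frac2r\,(s+n/s).$$
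Hence $\mathbb E\sum_{t\le n}(1-g_t)\le4r^{-2}B_s(n)+r^{-4}n$, and Lemma 1.2 gives the lower bound.

*Upper bound.* Let $s=r^{8m+2}$. Up to stage $\zeta$, Player 2 plays $C$ at levels below $m$ and $Q$ at the other levels. Afterwards he plays $W$.

Symmetrically, a stage with payoff $1$ belongs to one of his turns, or follows a break of his counter, or requires that she plays $W$ in $b$ at stage $\zeta$. This last event has probability at most $r^{-2}$.

Each of his turns follows one of her tests, and all her tests except possibly the first are made at a finite level. By Lemma 2.1(ii), with $2m$ in place of $m$, the expected number of his turns that begin by stage $n$ is at most
$$1+r^{8m+2}+nr^{-8m-4}\le2\,(s+n/s).$$
By Lemma 2.1(i) for order $r^2$, the expected length of a turn plus $n$ times its probability of ending in a break is at most
$$2r^{8m}+nr^{-8m-4}\le\frac2{r^2}\,(s+n/s).$$
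Hence $\mathbb E\sum_{t\le n}g_t\le4r^{-2}B_s(n)+r^{-2}n$, and Lemma 1.2 gives the upper bound. ∎

### 4.4. Conclusion

An oscillation never exceeds $1$, and it is $0$ when there is one state. The table of the Introduction is therefore proved. Its first row follows from Theorems 3.2 and 4.1, its second from Proposition 4.2 and Theorem 4.3, and its third from Proposition 4.4 and Theorem 4.5.

We do not know whether a two-state counterexample exists with two actions per player, or with observed payoffs, or with one player who observes the state. Theorems 4.1 and 4.3 show that three states suffice in each of these cases.
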